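\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\textsc{TrimAndTilt}}
\DeclareMathOperator{\sns}{Stability}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\cost}{cost}

\title{Audited Least Squares Is Valid for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robustness audit checks that the conclusion of a regression survives the deletion of any $k$ samples. Several algorithms now perform such audits, but their guarantees concern only the dataset at hand. What a passed audit implies about the population has been an open question.

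We show that an audit can replace the moment, conditioning and model assumptions behind the $t$-test. Take $n$ i.i.d.\ samples with $d$ covariates. Suppose that the population coefficient of interest is nonpositive, and stays so whenever an $\eta$ fraction of the population is removed. Then the probability that the robust $t$-statistic exceeds $z$, with a vanishing margin, after every fractional deletion of $k$ samples is at most $1-\Phi(z+2\sqrt{k\eta})+o(1)$. This holds uniformly over all distributions once $k$ and $\eta n$ are much larger than $d\log(2d)$. The constant $2$ is optimal, and so is the dependence on $d$, up to the logarithm. Exact auditing takes time $n^{\Omega(d)}$ under the Exponential Time Hypothesis. Nevertheless, once the budgets exceed $\mathrm{poly}(d,\log n)$, checking a single deletion computed in polynomial time gives the same statistical guarantee.
\end{abstract}

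\section{Introduction}

An empirical study often comes down to one regression coefficient. The analyst collects samples $(X_i,y_i)_{i=1}^n$, where the first coordinate of $X_i\in\RR^d$ is a treatment and the others are controls. She computes the Ordinary Least Squares (OLS) estimate $\hat\beta$, and reports a positive effect if $\hat\beta_1$ is large compared with its standard error.

The theory behind this report needs conditions that the data cannot confirm. The population must have several bounded moments, and its covariates must be far from collinear. If the linear model is misspecified, then in general $d$ must also be much smaller than $\sqrt n$ \cite{CKR23}. Some concession is unavoidable, since even the sign of a mean cannot be tested uniformly over all distributions \cite{BS56}.

\subsection{Audits and generalization}

Broderick, Giordano and Meager \cite{BGM20} proposed a check that involves only the data: count the samples that must be deleted to overturn the conclusion. Moitra and Rohatgi \cite{MR22} gave the first algorithms that provably compute a fractional version of this \emph{finite-sample stability} in low dimensions. They presented auditing as an inexpensive substitute for replication, in the expectation that stable conclusions generalize. Their theorems, however, are about one fixed dataset. Rubinstein and Hopkins, who extended certification to hundreds of covariates, asked for the missing link:
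\begin{displayquote}[\cite{RH24}]
Can rigorous interpretations of robustness certificates be formalized? Can robustness certificates yield e.g.\ tighter empirical confidence intervals, or out-of-distribution generalization guarantees?
\end{displayquote}

An answer that assumed light tails would be of little use, because audits are run when such assumptions are in doubt. Nor is it clear that an assumption-free answer exists. We will see populations with a robustly nonpositive coefficient whose samples give a positive one, even after any quarter of the data is deleted. Thus we ask: \emph{with no assumptions on the population, how many deletions must a conclusion survive to count as evidence, and how strong is that evidence?}

\subsection{Formal problem statement}

As in \cite{MR22}, samples may be deleted fractionally. A \emph{$k$-deletion} is a vector $w\in[0,1]^n$ with $n-\norm{w}_1\le k$. The quantity $\sns(X,y)$ is the infimum of the $k$ for which some $k$-deletion has a weighted OLS solution with first coordinate zero.

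Given $w$, multiply the $i$th row of the data by $\sqrt{w_i}$. Let $x\in\RR^n$ be the residual of the treatment on the controls, and let $r\in\RR^n$ be the residual of the response on all covariates. The coefficient is \emph{identified} if $x\ne0$. In that case all weighted OLS solutions have the same first coordinate $\hat\beta_1(w)$. With $a=x/\norm{x}_2^2$, define
\[
\se(w)=\Big(\sum_i a_i^2r_i^2\Big)^{1/2},\qquad \se_*(w)=\norm{a}_4\norm{r}_4 .
\]
The first is White's robust standard error \cite{Whi80}. The second is its Cauchy--Schwarz upper bound. For Gaussian data, $\se_*/\se$ tends to $\sqrt3$.

\begin{definition}
A weight vector $w$ \emph{supports the conclusion} at critical value $z$ and margin $\gamma$ if the coefficient is identified and
\begin{equation}\label{eq:test}
\hat\beta_1(w)>z\se(w)+\gamma\se_*(w).
\end{equation}
A dataset \emph{passes the $(k,z,\gamma)$-audit} if every $k$-deletion supports the conclusion.
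\end{definition}

With $\gamma=0$, this is an audit of significance when $z>0$ and an audit of the sign when $z=0$. In particular, the $(k,0,0)$-audit is passed whenever $\hat\beta_1>0$ and $\sns(X,y)>k$.\footnote{The coefficient is then identified and nonzero for every $k$-deletion $w$. It is also continuous on the segment from $\one$ to $w$. Indeed, by polarization it is a ratio of linear combinations of residual sums of squares, and these are concave and upper semicontinuous on the segment, hence continuous.} One should think of $\gamma$ as tending to zero.

No procedure can detect a part of the population that is too rare to be sampled. We therefore count a positive conclusion as an error when it cannot be made true by setting aside a small part of the population.

\begin{definition}
Let $P$ be any distribution of $Z=(X,y)\in\RR^{d+1}$. An \emph{$\eta$-trimming} is a measurable $w:\RR^{d+1}\to[0,1]$ such that $\EE[1-w(Z)]\le\eta$ and $w(Z)\norm{Z}^2$ is bounded. We call $P$ \emph{$\eta$-null} if, for every $\eta$-trimming $w$, every minimizer $\beta$ of $\EE[w(Z)(y-\ip X\beta)^2]$ has $\beta_1\le0$.
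\end{definition}

This definition requires no moments of $P$. Rejecting the $\eta$-null asserts that the best linear predictor has a positive coefficient on all but an $\eta$ fraction of the population. Throughout, $0<k\le n$ and $0<\eta\le1$, and $\bPhi=1-\Phi$ is the standard Gaussian tail. The letters $c,C$ denote positive absolute constants.

\subsection{Results}

Our main result bounds the probability that a false conclusion passes an audit.

\begin{theorem}\label{thm:main}
Let $z\ge-1$ and $0<\gamma\le1$. For every $\eta$-null distribution $P$, the probability that $n$ i.i.d.\ samples from $P$ pass the $(k,z,\gamma)$-audit is at most
\[
\bPhi\big(z+2\sqrt{k\eta}\big)+C\left(\frac{d\log(2d)}{\gamma^2\min(k,\eta n)}\right)^{1/3}.
\]
\end{theorem}

Take $\eta=k/n$ with $k\gg d\log(2d)$, and let $\gamma\to0$ slowly. The bound becomes $\bPhi(z+2k/\sqrt n)+o(1)$. So a $t$-test that survives the audit has asymptotically at most its nominal level, uniformly over all distributions. The budget needed for this does not grow with $n$, and the dimension may be as large as $o(n/\log n)$. The bound also converts stability into significance: every $\sqrt n/2$ deletions survived are worth one standard error.

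The Gaussian term is exact, a budget of order $d$ is needed, and the margin cannot be dropped.

\begin{theorem}\label{thm:lower}
In each of the following settings, there are $\eta$-null distributions whose samples pass the $(k,z,\gamma)$-audit with at least the stated probability.
\begin{enumerate}
\item[(a)] $d=1$, $k=\alpha\sqrt n$, $\eta=\alpha'/\sqrt n$ and $\gamma\to0$, for fixed $\alpha,\alpha'>0$ and $z$: probability $\bPhi(z+2\sqrt{k\eta})-o(1)$.
\item[(b)] $C\le d\le n$, $k=n/4$, $\eta=cd/n$, $z\le c\sqrt d$ and $\gamma\le1$: probability $0.9$.
\item[(c)] $d=2$, $k=\eta n=n^{1/4}$ and $\gamma=0$, for fixed $z\ge1$: probability $c/z^2-o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Polynomial time?} Deciding whether $\sns(X,y)\le k$ takes time $n^{\Omega(d)}$ under the Exponential Time Hypothesis \cite{MR22}. Fast heuristics can miss influential sets \cite{MR22,Hua24}, so their failure to overturn a conclusion does not certify stability. We show that the failure of one particular fast search certifies as much about the population as Theorem~\ref{thm:main} does, at the price of a larger budget.

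\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time\footnote{The time is polynomial in the length of a rational input, with arithmetic operations and square roots at unit cost. The statistical guarantee holds for real samples as well.} algorithm \alg{} that takes the samples, $k$, $\eta$, $\gamma\in(0,1]$ and $\rho\in(0,c)$, and outputs a single $k$-deletion $\hat w$. Suppose that the samples are i.i.d.\ from an $\eta$-null distribution and that
\[
\min(k,\eta n)\ge\Big(\frac{2d\log(en)}{\gamma\rho}\Big)^C .
\]
Then for every $z\ge-1$, the probability that $\hat w$ supports the conclusion is at most $\bPhi(z+2\sqrt{k\eta})+C\rho$.
\end{theorem}

Thus, in any dimension, the algorithm either exhibits a deletion that violates \eqref{eq:test} or rejects the null at the stated level.

\paragraph{Stability without a margin.} The next theorem concerns the quantity $\sns(X,y)$ itself, which the algorithms of \cite{MR22} bound from below.

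\begin{theorem}\label{thm:plain}
Let $A_k$ be the event that $\hat\beta_1>0$ and $\sns(X,y)>k$.
\begin{enumerate}
\item[(a)] If $P$ is $\eta$-null, $\rho\in(0,c)$ and $k\ge(2d\log(en)/(\eta\rho))^C$, then $\Pr[A_k]\le C\rho$.
\item[(b)] If $P$ is $\eta$-null and $0<\lambda\le1$, then the probability that $A_k$ holds and every $k$-deletion has $\se\ge\lambda\se_*$ is at most $\bPhi(2\sqrt{k\eta})+C\big(d\log(2d)/(\lambda^2\min(k,\eta n))\big)^{1/5}$.
\item[(c)] Suppose instead that the design is fixed and $y_i=\ip{X_i}{\beta}+\xi_i$, where $\beta_1\le0$ and the $\xi_i$ are independent and symmetric about zero. Then for every $d$ and every integer $k\ge1$, $\Pr[A_k]$ is at most the probability that a sum of $n$ independent uniform signs is at least $k$.
\end{enumerate}
\end{theorem}

\paragraph{Extensions.} Subtracting multiples of the treatment from $y$ turns Theorem~\ref{thm:main} into a confidence bound. The infimum of $\hat\beta_1-z\se-\gamma\se_*$ over $k$-deletions is a lower confidence bound for the supremum of $\beta_1$ over $\eta$-trimmings.

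The theorem also covers distribution shift. Suppose that $P=(1-\epsilon)P'+\epsilon P''$, where $P'$ is $\eta$-null and $P''$ is arbitrary. Choose $j\approx\epsilon n$ so that, with high probability, at most $j$ samples come from $P''$. A dataset that passes with budget $k+j$ still passes with budget $k$ after those samples are removed, and Theorem~\ref{thm:main} applies to the rest. Passing with budget $k+j$ therefore rejects the existence of \emph{any} $\eta$-null subpopulation of mass $1-\epsilon$.

\paragraph{Scope.} On regular data the audit costs no power asymptotically. Fix a bounded $P$ with nonsingular design and positive asymptotic variance. A $k$-deletion changes $\hat\beta_1$ by $O(k/n)$ and the standard errors by factors $1+O(k/n)$. So for $k=o(\sqrt n)$ and $\gamma\to0$, the audit agrees with White's test with probability tending to one. We have not optimized the constants or the exponent $1/3$, and we report no experiments. We do not know whether the budget of Theorem~\ref{thm:main} is achievable in polynomial time, or whether that theorem holds for audits that delete only whole samples.

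\subsection{Organization}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview} explains the main ideas. Appendices~\ref{app:main}--\ref{app:plain} contain the proofs of the four theorems, in order.

\section{Related work}\label{sec:related}

\paragraph{Auditing algorithms.} The influence-based method of \cite{BGM20} searches for a damaging deletion. The algorithms of \cite{MR22,FH23,RH24} can certify that none exists. The last step of \alg{} is a soft version of the method of \cite{BGM20}, applied after a reweighting that makes its linear approximation accurate.

\paragraph{Statistical theory of deletion.} Broderick et al.\ relate their approximate metric to a signal-to-noise ratio. Azar, Feldman and Nadler \cite{AFN25} prove that OLS is stable on sub-Gaussian data, which is the direction from assumptions to stability. Konrad and Kuschnig \cite{KK25} test whether the influence of a set is unusually large. Closest in aim is \cite{TF26}, which gives confidence intervals for the fraction of a population that must be excluded to reverse a conclusion, with the adjustment for controls held fixed. In our setting the controls are refitted after each deletion, and the bounds are uniform over all distributions. Refitting is the source of the dependence on $d$ in Theorem~\ref{thm:lower}(b).

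\paragraph{Assumption-lean inference.} Chang, Kuchibhotla and Rinaldo \cite{CKR23} prove a Berry--Esseen bound for a bias-corrected OLS coefficient when $d=o(n^{2/3})$, up to logarithms. They assume twelve moments of the covariates, four of the errors, and a well-conditioned score covariance. Their target is the untrimmed coefficient, for which assumptions are unavoidable \cite{BS56}. Finite-sample bounds for the trimmed mean appear in \cite{OOR25}, and fractional trimmings of distributions are studied in \cite{ABCM12}. Empirical likelihood \cite{Owe91,DGN21} also obtains confidence sets by reweighting a sample, under regularity conditions. Theorem~\ref{thm:plain}(c) is in the spirit of Efron's analysis of the $t$-test under symmetry \cite{Efr69}.

\paragraph{Reweighting techniques.} Our fixed-point weights are a variant of bounded-influence weights \cite{MY81,KW82}, with a subspace condition of the kind used in \cite{KT91}. Capping leverage by iterated downweighting, and estimating it from a uniform subsample, are ideas from \cite{CLM15}. The bias of misspecified OLS can be removed by volume-rescaled sampling \cite{DWH22}. Weights of the form $1/(1-\text{leverage})$ are used to correct inversion bias in \cite{NLLM25}. We use a sequential version of such weights.

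\section{Preliminaries}\label{sec:prelim}

Write $k'=\eta n$ and $m=\min(k,k')$. We treat the population as the measure $\nu=nP$ and the sample as the measure $\hat\nu=\sum_i\delta_{Z_i}$. For a real number $x$, let $x_\pm=\max(\pm x,0)$.

Let $\mu$ be a measure of mass at most $n$. Integrals and $L^p$ norms are taken with respect to $\mu$, without normalization. Let $w\ge0$ be a weight function with $w\norm{Z}^2$ bounded and $\Sigma=\int wXX^T$ invertible. Put $\cost(w)=\int(1-w)$ and $\beta(w)=\Sigma^{-1}\int wXy$, and define
\[
\bar X=\sqrt w\,\Sigma^{-1/2}X,\quad e=\Sigma^{-1/2}e_1,\quad a=\ip e{\bar X},\quad r=\sqrt w\,(y-\ip X{\beta(w)}),\quad h=\norm{\bar X}^2 .
\]
Then $\int\bar X\bar X^T=I$ and $\int\bar Xr=0$, so $\int ar=0$. The function $h$ is the leverage and $ar$ is the influence. If a further regression of $r$ on $\bar X$ has coefficient vector $u$, then the corresponding coefficient of interest is $\beta_1(w)+\ip eu$. Let $\sigma=\norm{ar}_2$ and $\sigma_*=\norm a_4\norm r_4$. For $\mu=\hat\nu$ these are $\se$ and $\se_*$. Multiplying $w$ by a positive constant changes none of $\beta,h,\sigma,\sigma_*$.

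\begin{definition}
The weight function $w$ is \emph{$\kappa$-flat} if $r\neq0$, $h\le\kappa$, $\norm a_\infty^4\le\kappa\norm a_4^4$ and $\norm r_\infty^4\le\kappa\norm r_4^4$.
\end{definition}

For such $w$ and every $u\in\RR^d$,
\begin{equation}\label{eq:flat}
\norm{\ip u{\bar X}}_\infty\le\kappa^{1/2}\norm u,\qquad \norm{\ip u{\bar X}}_4\le\kappa^{1/4}\norm u,\qquad \norm{ar}_\infty\le\sqrt\kappa\,\sigma_*,\qquad 1/n\le\kappa .
\end{equation}
The last inequality holds because $\int h=d$. We use the following special cases of two known results.

\begin{theorem}[\cite{Gol10}]\label{thm:clt}
Let $L$ be a sum of independent centered variables, each at most $B$ in absolute value, with total variance $\sigma^2$. Then $L$ can be coupled with a standard Gaussian $N$ so that $\EE|L-\sigma N|\le B$.
\end{theorem}

\begin{theorem}[\cite{Tro11}]\label{thm:freedman}
Let $Y_1,\dots,Y_n$ be independent centered symmetric $d\times d$ matrices with $\norm{Y_i}\le\kappa$ and $\norm{\sum_i\EE Y_i^2}\le\kappa$. Then $\Pr[\max_t\norm{\sum_{i\le t}Y_i}>1/4]\le2d\exp(-c/\kappa)$.
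\end{theorem}

\section{Overview of Proofs}\label{sec:overview}

An audit quantifies over all deletions. To prove Theorem~\ref{thm:main} it is therefore enough to construct one deletion that is unlikely to support the conclusion, and the construction may use $P$.

\paragraph{Flattening the population.} We first trim mass $O(d/\kappa)$ from $\nu$ to make it $\kappa$-flat. The functions $a$ and $r$ change when we trim, so this needs a fixed-point argument. We control fourth moments for these two functions only, which keeps the cost linear in $d$. The weights also satisfy $h\le\kappa(1-w)$. This leaves room to increase the weight of each sample in proportion to its leverage.

\paragraph{Removing the bias.} Even for a flat population, the bias of OLS can greatly exceed its standard error. We pass from $\nu$ to the sample in $n$ steps, each replacing one unit of population mass by one sample. The new sample receives the factor $1/(1-\ell)$, where $\ell$ is its current leverage. This cancels the denominator in the Sherman--Morrison formula, so the coefficient becomes a martingale up to negligible terms. It remains to show that the influence function hardly moves along the way. The squared hat kernel has row and column sums $O(\kappa)$. As a result, $a$ and $r$ move by only $O(\sqrt\kappa)$ in relative $L^4$ norm, with no further factor of $d$. The margin $\gamma\se_*$ absorbs the resulting error.

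\paragraph{The constant $2$.} Let $g$ be the influence function, scaled so that $\norm g_2=\theta$. For a constant $\tau$, delete the fraction $(g+\tau)_+$ of each point on the sample side and $(g+\tau)_-$ on the population side. This separates the two coefficients by $\theta$ standard errors. The two costs differ by $n\tau$, and their sum is at most $\sqrt{n\theta^2+n^2\tau^2}$. Both fit their budgets when $n\tau=k-k'$ and $n\theta^2=4kk'$, that is, when $\theta=2\sqrt{k\eta}$.

\paragraph{The algorithm.} Without access to $P$, we learn a flattening rule from a small pilot subsample. We flatten all quadratic forms at once, which avoids the fixed point but costs $\mathrm{poly}(d)$. The pilot may be larger than the deletion budget, so it stays in the regression. A uniform deviation bound shows that its fluctuations are negligible.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

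\subsection{Flattening}

\begin{lemma}\label{lem:flatten}
Let $\mu$ have mass at most $n$ and bounded support in $\RR^{d+1}$. Suppose that $\mu(Z\notin U)>4j/\kappa$ for every subspace $U$ of codimension $j\ge1$. Then there is a $\kappa$-flat $w$ with values in $[0,1]$ such that $h\le\kappa(1-w)$ and $\cost(w)\le(d+3)/\kappa$.
\end{lemma}

\begin{proof}
Fix $\zeta>0$. Consider triples $(M,p_1,p_2)$ with $0\preceq M\preceq\int ZZ^T$ and $0\le p_1,p_2\le\int\norm Z^4$. Regard $M_\zeta=M+\zeta I$ as a second moment matrix of $(X,y)$, with covariate block $\Sigma$ and regression vector $\beta$. Let $v_1,v_2$ be the unit vectors in the directions $(\Sigma^{-1}e_1,0)$ and $(-\beta,1)$. With $\ell=Z^TM_\zeta^{-1}Z$, set
\[
w(Z)=\min\left\{\frac{\kappa}{\kappa+\ell},\ \frac{\sqrt{\kappa(p_1+\zeta)}}{\ip{v_1}Z^2},\ \frac{\sqrt{\kappa(p_2+\zeta)}}{\ip{v_2}Z^2}\right\}.
\]
The map $(M,p_1,p_2)\mapsto(\int wZZ^T,\int w^2\ip{v_1}Z^4,\int w^2\ip{v_2}Z^4)$ is continuous and sends this compact convex set to itself. By Brouwer's theorem it has a fixed point.

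At the fixed point, $w^2\ip{v_1}Z^4=\kappa(p_1+\zeta)$ wherever the second term attains the minimum. This happens on mass at most $1/\kappa$, and likewise for the third term. Hence
\begin{equation}\label{eq:fixed}
w\ell\le\kappa(1-w),\quad\text{with equality outside a set of mass at most }2/\kappa .
\end{equation}
Since $\int w\ell=\operatorname{tr}(M_\zeta^{-1}M)\le d+1$, we get $\cost(w)\le(d+3)/\kappa$.

Let $\zeta\to0$ along a sequence on which the fixed points converge, with $M\to M_0$. We claim that $M_0\succ0$. Otherwise its range $U$ has codimension $j\ge1$. For $Z\notin U$ we have $\ell\to\infty$ and $w\to0$. So \eqref{eq:fixed} gives
\[
\liminf\int_{Z\notin U}w\ell\ge\kappa\mu(Z\notin U)-2>4j-2 .
\]
It also follows that $\int_{Z\in U}wZZ^T\to M_0$. Let $\Pi$ be the projection onto $U$. For $Z\in U$, restricting the supremum $\ell=\sup_u(2\ip uZ-u^TM_\zeta u)$ to $u\in U$ gives $\ell\ge Z^T(\Pi M_\zeta\Pi)^+Z$. Hence $\liminf\int_{Z\in U}w\ell\ge d+1-j$. The two lower bounds sum to more than $d+1$, a contradiction.

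Thus $M_0\succ0$. The vectors $v_i$ converge, and $p_i\ge(v_i^TMv_i)^2/n$ stays bounded away from zero. So $w$ converges pointwise to a solution of the same equations with $\zeta=0$. For this solution, $a$ and $r$ are nonzero multiples of $\sqrt w\ip{v_1}Z$ and $\sqrt w\ip{v_2}Z$, and $h\le w\ell\le\kappa(1-w)$. This proves flatness.
\end{proof}

\subsection{Tilting}

\begin{lemma}\label{lem:perturb}
Let $w$ be $\kappa$-flat. Suppose that $\norm\delta_\infty\le1/2$ and $\norm\delta_2\le R$, where $R\sqrt\kappa\le c$. Mark the quantities of $w'=(1+\delta)w$ with primes. Then $w'$ is $C\kappa$-flat, $h'\le3h$, and
\[
\Big|\beta_1(w')-\beta_1(w)-\int\delta ar\Big|\le2R^2\sqrt\kappa\,\sigma_*,\qquad |\sigma'-\sigma|+|\sigma'_*-\sigma_*|\le CR\sqrt\kappa\,\sigma_* .
\]
Moreover, for $f\in\{a,r\}$ we have $f'=\sqrt{1+\delta}\,f^\circ$, where $\norm{f^\circ-f}_4\le2R\sqrt\kappa\norm f_4$.
\end{lemma}

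\begin{proof}
Let $S=\int(1+\delta)\bar X\bar X^T\succeq I/2$. Then $h'=(1+\delta)\bar X^TS^{-1}\bar X\le3h$. Put $b_f=\int\delta f\bar X$. H\"older's inequality and \eqref{eq:flat} give $\norm{b_f}\le R\kappa^{1/4}\norm f_4$. For both choices of $f$ we have $f^\circ=f-\ip{S^{-1}b_f}{\bar X}$. For $r$ this follows from the normal equations, and for $a$ from the identity $S^{-1}e=e-S^{-1}b_a$. By \eqref{eq:flat}, we obtain the bound on $\norm{f^\circ-f}_4$, and also $\norm{f^\circ}_\infty\le2\kappa^{1/4}\norm f_4$.

Next, $\beta_1(w')-\beta_1(w)=\ip{S^{-1}e}{b_r}=\int\delta ar-b_a^TS^{-1}b_r$, which gives the first inequality. Finally, for $f,g\in\{a,r\}$,
\[
\norm{f'g'-fg}_2\le R\norm{f^\circ g^\circ}_\infty+\norm{f^\circ g^\circ-fg}_2\le CR\sqrt\kappa\norm f_4\norm g_4 .
\]
This gives the second inequality. Together with the bound on $\norm{f^\circ}_\infty$, it also gives flatness.
\end{proof}

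Given $\rho\in(0,c)$, let $T=1+\lceil\sqrt{2\log(1/\rho)}\rceil$, so that $\bPhi(T-1)\le\rho$. By taking $c$ small, we may assume that $T^2\rho$ is below any given constant. Let $s$ be the largest number at most $1-14\rho$ for which $\theta:=2s\sqrt{k\eta}\le T$. For a flat $w$, define
\begin{equation}\label{eq:tilt}
\tau=\frac{s(k-k')}n,\qquad \bar\sigma=\sigma+\frac{\gamma\sigma_*}{16T},\qquad g=\frac{\theta\,ar}{\bar\sigma},\qquad w^\pm=w\cdot\big(1-(g+\tau)_\pm\big).
\end{equation}
Also let $\psi_\pm(x)=|x|\,|(x+\tau)_\pm-\tau_\pm|/(1-\tau_\pm)$.

\begin{lemma}\label{lem:tilt}
Let $\mu$ have mass $n$, and let $w\le1$ be $\kappa$-flat. Suppose that $\sqrt\kappa\le2\gamma\rho$ and $m\ge\rho^{-2}$. Then $0\le w^\pm\le w$, $\cost(w^+)\le\cost(w)+sk$ and $\cost(w^-)\le\cost(w)+sk'$. Each of $w^\pm$ is a constant multiple of a weight function covered by Lemma~\ref{lem:perturb} with $R=2T$. Moreover,
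\begin{align}
\beta_1(w^\pm)&=\beta_1(w)\mp\frac{\bar\sigma}\theta\int\psi_\pm(g)+O(T^2\sqrt\kappa\,\sigma_*),\label{eq:shift}\\
\beta_1(w^+)&\le\beta_1(w^-)-\theta\sigma+\gamma\sigma_*/8.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
We have $\int g=0$, $\norm g_2\le\theta$ and $\norm g_\infty\le16T^2\sqrt\kappa/\gamma\le1/4$. Also $\tau^2\le s^2\max(k,k')/n=\theta^2/(4m)$, so $|\tau|\le1/4$. Hence $0\le w^\pm\le w$. The integrals of $(g+\tau)_+$ and $(g+\tau)_-$ have difference $s(k-k')$. By Cauchy--Schwarz, their sum is at most
\[
\sqrt{n\theta^2+n^2\tau^2}=s\sqrt{4kk'+(k-k')^2}=s(k+k').
\]
So they are at most $sk$ and $sk'$ respectively, which gives the cost bounds.

Write $w^\pm=(1-\tau_\pm)(1+\delta^\pm)w$, where $\delta^\pm=-((g+\tau)_\pm-\tau_\pm)/(1-\tau_\pm)$. Then $|\delta^\pm|\le2|g|$ and $\delta^\pm g=\mp\psi_\pm(g)$. Lemma~\ref{lem:perturb} gives \eqref{eq:shift}. Since $\psi_+(x)+\psi_-(x)\ge x^2$, the two shifts add up to at least
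\[
\frac{\bar\sigma}\theta\norm g_2^2=\frac{\theta\sigma^2}{\bar\sigma}\ge\theta\sigma-\theta(\bar\sigma-\sigma)\ge\theta\sigma-\frac{\gamma\sigma_*}{16}.
\]
The error terms total at most $CT^2\gamma\rho\sigma_*\le\gamma\sigma_*/16$. This proves \eqref{eq:gap}.
\end{proof}

The next lemma is the last step in the proofs of both Theorem~\ref{thm:main} and Theorem~\ref{thm:alg}.

\begin{lemma}\label{lem:close}
Let $P$ be $\eta$-null. Let $w$ satisfy the hypotheses of Lemma~\ref{lem:tilt} for $\nu$, with $\cost(w)\le14\rho k'$. Let $\hat w$ be a random weight vector and $N$ a standard Gaussian. Suppose that, with probability $1-C\rho$, the coefficient for $\hat w$ is identified and
\begin{equation}\label{eq:close}
\hat\beta_1(\hat w)\le\beta_1(w^+)+\sigma N+\frac{\gamma\sigma_*}4,\qquad |\se(\hat w)-\sigma|\le\frac{\gamma\sigma_*}{8T},\qquad \se_*(\hat w)\ge\frac{\sigma_*}2 .
\end{equation}
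Then for every $z\ge-1$, $\hat w$ supports the conclusion with probability at most $\bPhi(z+2\sqrt{k\eta})+C\rho$.
\end{lemma}

\begin{proof}
The event shrinks as $z$ grows, and $\bPhi(T)\le\rho$, so we may assume $z\le T$. The function $w^-$ is an $\eta$-trimming, so $\beta_1(w^-)\le0$. By \eqref{eq:gap} and \eqref{eq:close}, the left side of \eqref{eq:test} is at most $\sigma(N-\theta)+\frac38\gamma\sigma_*$. The right side is at least $z\sigma+\frac38\gamma\sigma_*$. Thus \eqref{eq:test} forces $N>z+\theta$.

If $\theta=T$, this has probability at most $\rho$. Otherwise $\theta=(1-14\rho)2\sqrt{k\eta}$. Then $\bPhi(z+\theta)\le\bPhi(z+2\sqrt{k\eta})+C\rho$, because $t\,\Phi'(z+t)$ is bounded for $t\ge0$ and $z\ge-1$.
\end{proof}

\subsection{Sampling from a flat population}

\begin{lemma}\label{lem:sample}
Let $w\le1$ be $\kappa$-flat for $\nu$, with $h\le\kappa(1-w)$ and $\kappa\le c$. Put $L=\sum_ia(Z_i)r(Z_i)$. There is an event $\MG$ with $\Pr[\MG^c]\le C\kappa\log(2d)$, and on $\MG$ there are weights $\hat w_i\in[w(Z_i),1]$ for which the coefficient is identified, such that
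\[
\EE\big[\one_\MG(\hat\beta_1(\hat w)-\beta_1(w)-L)^2\big]\le C\kappa\sigma_*^2,\qquad \EE\big[\one_\MG(\se(\hat w)-\sigma)^2\big]\le C\kappa\sigma_*^2,
\]
and $\Pr[\MG\text{ and }\se_*(\hat w)<\tfrac9{16}\sigma_*]\le C\kappa$.
\end{lemma}

\begin{proof}
In this proof we write $X$ for $\bar X$. The symbol $\EE_Z$ denotes expectation over a fresh sample, so that $n\EE_Z=\int\cdot\,d\nu$. We use \eqref{eq:flat} throughout.

\emph{Step 1: the weights.} Let $\MG_t$ be the event that $\norm{\sum_{i\le j}(X_iX_i^T-I/n)}\le1/4$ for all $j\le t$, and let $\MG=\MG_n$. By Theorem~\ref{thm:freedman}, $\Pr[\MG^c]\le\min(1,2d\exp(-c/\kappa))\le C\kappa\log(2d)$. Starting from $\Sigma_0=I$, define on $\MG_{t-1}$
\[
B_t=(\Sigma_{t-1}-I/n)^{-1},\qquad \omega_t=\frac1{1-X_t^TB_tX_t},\qquad \Sigma_t=\Sigma_{t-1}-I/n+\omega_tX_tX_t^T .
\]
Inductively $\omega_i\ge1$ for $i<t$. Hence $\Sigma_{t-1}\succeq\frac34I$ and $0\prec B_t\preceq2I$. So $X_t^TB_tX_t\le2\kappa(1-w(Z_t))$. It follows that $1\le\omega_t\le1+4\kappa$ and that $\hat w_t:=\omega_tw(Z_t)\le1$. The Sherman--Morrison formula gives
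\begin{equation}\label{eq:sm}
\Sigma_t^{-1}=B_t-B_tX_tX_t^TB_t,\qquad \omega_t\Sigma_t^{-1}X_t=B_tX_t .
\end{equation}

\emph{Step 2: the increments.} Fix $f\in\{a,r\}$ and let $u_0=0$. On $\MG_{t-1}$ put
\[
u_t=\Sigma_t^{-1}\sum_{i\le t}\big(\omega_iX_if(Z_i)-\EE_Z[Xf]\big),
\]
and otherwise put $u_t=u_{t-1}$. Let $f_t=f-\ip{u_t}X$. For $f=a$ the formula gives $u_t=e-\Sigma_t^{-1}e$, so $a_t=\ip{\Sigma_t^{-1}e}X$. For $f=r$, on $\MG$, the vector $u_n$ is the $\omega$-weighted sample regression of $r$ on $X$. Thus $\hat\beta_1(\hat w)=\beta_1(w)+\ip e{u_n}$. The vectors that define $\se(\hat w)$ and $\se_*(\hat w)$ have entries $\sqrt{\omega_i}\,a_n(Z_i)$ and $\sqrt{\omega_i}\,r_n(Z_i)$.

On $\MG_{t-1}$, let $q_t=\EE_Z[Xf_{t-1}]$ and $\tilde f_t=f_{t-1}+\ip{B_tq_t}X$. Both depend only on $Z_1,\dots,Z_{t-1}$. The definitions give $\Sigma_t(u_t-u_{t-1})=\omega_tX_tf_{t-1}(Z_t)-q_t$. By \eqref{eq:sm},
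\begin{equation}\label{eq:inc}
\Delta_t:=u_t-u_{t-1}=B_tX_t\tilde f_t(Z_t)-B_tq_t,\qquad p_t:=\EE[\Delta_t\mid Z_1,\dots,Z_{t-1}]=B_t^2q_t/n .
\end{equation}
By Bessel's and H\"older's inequalities, $\norm{q_t}\le\norm{f_{t-1}}_2/n\le n^{-3/4}\norm{f_{t-1}}_4$. Therefore
\begin{equation}\label{eq:small}
\norm{p_t}\le4n^{-7/4}\norm{f_{t-1}}_4,\qquad \norm{\tilde f_t-f_{t-1}}_4\le2\kappa\norm{f_{t-1}}_4 .
\end{equation}

\emph{Step 3: fourth moments.} Let $\pi_t=\nu+\sum_{i\le t}\delta_{Z_i}$. We claim that for all $t\le n$,
\begin{equation}\label{eq:fourth}
\Psi_t:=\EE\int(f_t-f)^4\,d\pi_t\le C\kappa^2\norm f_4^4 .
\end{equation}
By homogeneity, assume $\norm f_4=1$. Condition on $Z_1,\dots,Z_{t-1}$, and suppose first that $\MG_{t-1}$ holds. Write $\pi=\pi_{t-1}$, $F=\ip{u_{t-1}}X$, $D=\ip{\Delta_t}X$ and $A=\norm F_{L^4(\pi)}$. Then $\norm{f_{t-1}}_4\le1+A$ and $\norm{\tilde f_t}_4\le2(1+A)$. Also $\int XX^Td\pi\preceq3I$, so $\norm{\ip uX}_{L^4(\pi)}\le2\kappa^{1/4}\norm u$ for all $u$. The kernel $H(Z,Z')=X^TB_tX'$ satisfies
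\[
|H|\le2\kappa,\qquad \int H^2\,d\nu(Z')\le4\kappa,\qquad \int H^2\,d\pi(Z)\le12\kappa .
\]
By the Schur test, the kernel $H^2$ has norm at most $7\kappa$ from $L^2(\nu)$ to $L^2(\pi)$.

We use the inequality $(F+D)^4\le F^4+4F^3D+8F^2D^2+3D^4$ and average over $Z_t$. First, by \eqref{eq:small},
\[
\EE\int F^3D\,d\pi\le2A^3\kappa^{1/4}\norm{p_t}\le C\kappa A^3(1+A)/n .
\]
Second, by \eqref{eq:inc},
\[
\EE D(Z)^2\le\frac2n\int H(Z,Z')^2\tilde f_t(Z')^2\,d\nu(Z')+2\ip{B_tq_t}X^2 .
\]
The two terms have $L^2(\pi)$ norms at most $C\kappa(1+A)^2/n$ and $C\kappa^{1/2}n^{-3/2}(1+A)^2$. Since $1/n\le\kappa$,
\[
\EE\int F^2D^2\,d\pi\le C\kappa A^2(1+A)^2/n .
\]
Third, $\int H^4\,d\pi(Z)\le48\kappa^3$, so
\[
\EE\int D^4\,d\pi\le C(\kappa^3/n+\kappa/n^3)(1+A)^4\le C\kappa^3(1+A)^4/n .
\]
Finally, $\pi_t$ has a new atom at $Z_t$, where $D(Z_t)=H(Z_t,Z_t)\tilde f_t(Z_t)-(\tilde f_t-f_{t-1})(Z_t)$. By \eqref{eq:small}, its expected contribution is at most $(8A^4+C\kappa^4(1+A)^4)/n$.

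Adding these bounds and using Young's inequality, the conditional expectation of $\int(f_t-f)^4d\pi_t$ is at most $A^4+C(A^4+\kappa^2)/n$. If $\MG_{t-1}$ fails, then $D=0$ and the same bound holds. So $\Psi_t\le(1+C/n)\Psi_{t-1}+C\kappa^2/n$. Since $\Psi_0=0$, this proves \eqref{eq:fourth}.

\emph{Step 4: the coefficient.} For $f=a$ we have $q_t=\Sigma_{t-1}^{-1}e/n$. Since $I+B_t/n=B_t\Sigma_{t-1}$, it follows that $\tilde a_t=\ip{B_te}X$. Now take $f=r$ in \eqref{eq:inc}. On $\MG_{t-1}$,
\[
\ip e{\Delta_t}=(\tilde a_t\tilde r_t)(Z_t)-\EE_Z[\tilde a_t\tilde r_t]+\ip e{p_t}.
\]
Let $\chi_t=\one_{\MG_{t-1}}(\tilde a_t\tilde r_t-ar)$. Because $\EE_Z[ar]=0$, on $\MG$ we have
\[
\hat\beta_1(\hat w)-\beta_1(w)-L=\sum_t\big(\chi_t(Z_t)-\EE_Z\chi_t\big)+\sum_t\one_{\MG_{t-1}}\ip e{p_t}.
\]
The first sum is a martingale with second moment at most $\frac1n\sum_t\EE\norm{\chi_t}_2^2$. This is at most $C\kappa\sigma_*^2$, by \eqref{eq:small}, \eqref{eq:fourth} and H\"older's inequality. For the second sum, note that $\norm e=\norm a_2\le n^{1/4}\norm a_4$. By \eqref{eq:small} and \eqref{eq:fourth}, its second moment is at most $C\sigma_*^2/n\le C\kappa\sigma_*^2$.

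\emph{Step 5: the standard errors.} Write $|\cdot|_p$ for the norm of $L^p(\hat\nu)$. By \eqref{eq:fourth}, $\EE|f_n-f|_4^4\le C\kappa^2\norm f_4^4$. Hence $\EE|a_nr_n-ar|_2^2\le C\kappa\sigma_*^2$. The sum $|ar|_2^2$ has mean $\sigma^2$ and variance at most $\kappa\sigma_*^2\sigma^2$, so $\EE(|ar|_2-\sigma)^2\le\kappa\sigma_*^2$. Together with $1\le\omega_i\le1+4\kappa$, these give the bound on $\se$.

Similarly, $|f|_4^4$ has mean $\norm f_4^4$ and variance at most $\kappa\norm f_4^8$. So $|f_n|_4\ge\frac34\norm f_4$ for both choices of $f$, except with probability $C\kappa$. This gives the bound on $\se_*$.
\end{proof}

\subsection{Completing the proof}

Let $\rho=(d\log(2d)/(\gamma^2m))^{1/3}$. We may assume that $\rho<c$. Set $\kappa=\gamma^2\rho^2/\log(2d)$. Then
\[
d/\kappa=\rho m,\qquad \sqrt\kappa\le2\gamma\rho,\qquad \rho^3m\ge\log2 .
\]

Let $\nu_0$ be the restriction of $\nu$ to a ball that contains all but $\rho m$ of its mass. Choose a subspace $V\subseteq\RR^{d+1}$ of least dimension such that $\nu_0(Z\notin V)\le4\operatorname{codim}(V)/\kappa$. Let $G$ be the intersection of $V$ with the ball. Then $\nu(G^c)\le9\rho m$. By minimality, every $U\subset V$ of codimension $j\ge1$ in $V$ satisfies $\nu(G\setminus U)>4j/\kappa$.

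On $V$, the treatment is not a linear combination of the controls. Otherwise the $\eta$-trimming $\one_G$ would have minimizers with $\beta_1>0$. Discard redundant controls until the covariates are linearly independent on $V$. This does not affect $\hat\beta_1$, $\se$ or $\se_*$ for weights supported on $G$.

Suppose that $y=\ip X\beta$ on $V$ for some $\beta$. Then $\beta_1\le0$. Deleting the samples outside $G$ leaves an exact fit by $\beta$, which does not support the conclusion. By Markov's inequality this is a $k$-deletion with probability at least $1-9\rho$, and we are done.

Otherwise, the remaining coordinates identify $V$ with $\RR^{d'+1}$ for some $d'\le d$. Apply Lemma~\ref{lem:flatten} to the restriction of $\nu$ to $G$, and extend $w$ by zero. This gives a $\kappa$-flat $w$ for $\nu$ with $h\le\kappa(1-w)$ and $\cost(w)\le13\rho m$. Let $\sigma,\sigma_*$ refer to $w$.

By Lemmas~\ref{lem:perturb} and~\ref{lem:tilt}, $w^+$ is $C\kappa$-flat, its leverage is at most $3\kappa(1-w^+)$, and its cost is at most $(1-\rho)k$. Its quantities $\sigma^+,\sigma_*^+$ are within $CT\gamma\rho\sigma_*$ of $\sigma,\sigma_*$. Apply Lemma~\ref{lem:sample} to $w^+$ to obtain $\hat w$, $L$ and $\MG$, with $\Pr[\MG^c]\le C\rho$.

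On $\MG$ we have $n-\norm{\hat w}_1\le\sum_i(1-w^+(Z_i))$. This sum has mean at most $(1-\rho)k$ and variance at most $k$. So it exceeds $k$ with probability at most $1/(\rho^2k)\le C\rho$.

It remains to check \eqref{eq:close}. By Chebyshev's inequality, each of
\[
|\hat\beta_1(\hat w)-\beta_1(w^+)-L|\qquad\text{and}\qquad|\se(\hat w)-\sigma^+|
\]
is at most $\gamma\sigma_*/(16T)$ on $\MG$, except with probability $CT^2\kappa/\gamma^2\le C\rho$. By Theorem~\ref{thm:clt} and Markov's inequality, there is a standard Gaussian $N$ with $|L-\sigma^+N|\le\gamma\sigma_*/16$, except with probability $C\sqrt\kappa/\gamma\le C\rho$. Also $|N|\le T$ and $\se_*(\hat w)\ge\frac9{16}\sigma_*^+$, except with probability $C\rho$. Since $T^2\rho$ is small, these bounds imply \eqref{eq:close}.

If the audit is passed and $\hat w$ is a $k$-deletion, then $\hat w$ supports the conclusion. Lemma~\ref{lem:close} now proves the theorem. \qed

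\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).} Let $X=1$ and $b=\sqrt{\alpha'/\alpha}$. Let $\xi$ be the centered variable with values $b$ and $-1/b$, which has variance $1$. Set $y=\xi-t$, where $t=\eta/(b(1-\eta))$. Every $\eta$-trimming satisfies $\EE[wy]\le\eta/b-(1-\eta)t=0$, so the distribution is $\eta$-null. Every $k$-deletion satisfies
\[
\sum_iw_iy_i\ge\sum_i\xi_i-kb-nt=\sum_i\xi_i-(2+o(1))\sqrt{\alpha\alpha'n}.
\]
Uniformly over $k$-deletions, $\norm w_1/n\to1$, $\sqrt n\se\to1$ in probability, and $\sqrt n\se_*=O(1)$. The claim follows from the central limit theorem.

\paragraph{Part (b).} Let $J=d-1$, let $p$ be a small constant, and let $B^2=n/(Jp)$. For each $j\le J$, give probability $p/n$ to each of the two points $(X,y)=(\pm Be_1+e_{j+1},\mp B)$. Give the remaining probability to $(e_1,1)$. If these points carry masses $m_{j\pm}$ and $m_0>0$, then
\[
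\beta_1=\frac{m_0-\sum_jG_j}{m_0+\sum_jG_j},\qquad G_j=\frac{4B^2m_{j+}m_{j-}}{m_{j+}+m_{j-}}\ge2B^2\min(m_{j+},m_{j-}),
\]
with $0/0=0$. After mass at most $Jp/2$ is trimmed from $\nu$, we have $\sum_jG_j\ge n\ge m_0$. So the distribution is $\eta$-null for $\eta\le Jp/(2n)$.

Let $N_0$ and $N_{j\pm}$ be the sample counts. Each $G_j$ is nondecreasing in both masses, so every deletion has $G_j\le U_j:=2B^2N_{j+}N_{j-}$. The multinomial moments give $\EE\sum_jU_j\le2pn$ and $\EE\sum_jU_j^2\le16n^2/J$. For small $p$, with probability $0.9$,
\[
N_0\ge3n/4,\qquad\sum_jU_j\le n/6,\qquad\sum_jU_j^2\le Cn^2/d .
\]
On this event every $(n/4)$-deletion has $m_0\ge n/2$ and $\hat\beta_1\ge1/2$. The residual $x$ of the treatment satisfies $\norm x_2^2\ge n/2$ and $\norm x_4^4\le n+\sum_jG_j^2\le Cn^2/d$. Also $|r_i|\le2|x_i|$. Hence $\se\le\se_*\le2\norm x_4^2/\norm x_2^2\le C/\sqrt d$, and the audit is passed.

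\paragraph{Part (c).} Let $t=1/\sqrt{2n}$. Let $(u,v)$ equal $(\pm1,0)$ with probabilities $\frac14\pm\frac t2$, and $(0,\pm1)$ with probabilities $\frac14\pm\frac t2$. Set $X=(u,1)$ and $y=v+u/(2n)$. Since $uv=0$, any weighting has
\[
\beta_1=\frac1{2n}-\frac{\bar u\,\bar v}{\operatorname{Var}(u)},
\]
where the means and the variance are weighted. An $\eta$-trimming changes them by $O(n^{-3/4})$. So $n\beta_1\to-1/2$ uniformly over trimmings, and the distribution is $\eta$-null for large $n$.

In the sample, $\sqrt{2n}(\bar u,\bar v)$ converges in law to a pair $(U,V)$ of independent $N(1,1)$ variables. A $k$-deletion changes this vector by $o(1)$. The product of the unscaled treatment and response residuals of sample $i$ is $-u_i\bar v-v_i\bar u+O_P(1/n)$. Hence, uniformly over $k$-deletions, $\hat\beta_1/\se$ converges in law to $(1/2-UV)/\sqrt{U^2+V^2}$. This exceeds $z$ whenever $\sqrt{U^2+V^2}<1/(4z)$, which has probability at least $c/z^2$. \qed

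\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $K=2d\log(en)/(\gamma\rho)$ and $\kappa=\lceil K\rceil^{-C_1}$, where $C_1$ is a large absolute integer. The exponent in the theorem is chosen large in terms of $C_1$. Exponents written as $O(1)$ do not depend on $C_1$. We write $\eps$ for any quantity that is at most $K^{O(1)}\kappa^{1/4}$. Such a quantity can be made smaller than any fixed power of $1/K$.

\subsection{Algorithm}

The \emph{pilot} consists of the first $n_0=\lceil\sqrt\kappa\,n\rceil$ samples. Put $\xi=n_0/n$, so that $\sqrt\kappa\le\xi\le2\sqrt\kappa$. Let $\phi(Z)=Z\otimes Z\in\RR^D$, where $D=(d+1)^2$, and write $\phi_i=\phi(Z_i)$. Let $J=\lceil2D/\kappa\rceil$. For $\omega\in[0,1]^{n_0}$, define
\[
V=\frac1\xi\sum_{i\le n_0}\omega_i\phi_i\phi_i^T,\qquad \ell(Z)=\sup_{u^TVu\le1}\ip u{\phi(Z)}^2\in[0,\infty],\qquad w_V(Z)=\min\big(1,\sqrt{\kappa/\ell(Z)}\big).
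\]
Thus $\ell=\phi^TV^+\phi$ if $\phi$ is in the range of $V$, and $\ell=\infty$ otherwise. \alg{} has three steps.
\begin{enumerate}
\item Remove from the pilot vectors $\phi_i$ a maximal linearly independent family (possibly empty), and repeat this $(D+1)J$ times. The spans of the families are nested, so some $J$ consecutive families have the same span $U$. Set $\omega_i=1$ if $\phi_i\in U$, and $\omega_i=0$ otherwise.
\item While some $i$ has $\omega_i>0$ and $\omega_i\ell(Z_i)>2\kappa$, halve $\omega_i$. Then set $w=w_V$.
\item Compute the weights $w^+$ of \eqref{eq:tilt} from $w$, using the empirical measure $\hat\nu$, and output them. Keep $w$ unchanged if the coefficient is unidentified or $\se_*=0$. If the result is not a $k$-deletion, output $\one$ instead.
\end{enumerate}

\begin{lemma}\label{lem:halve}
Step 2 terminates, and takes polynomial time on rational inputs. At termination, $w(Z_i)^2\le\omega_i\le2w(Z_i)^2$ for all $i\le n_0$, and at most $K^{O(1)}/\kappa$ pilot samples have $w(Z_i)<1$.
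\end{lemma}

\begin{proof}
The matrix $V$ only decreases, so $\ell$ only increases. Hence every index that has been halved satisfies $\omega_i\ell(Z_i)>\kappa$ from then on. Since $\sum_{\omega_i>0}\omega_i\ell(Z_i)=\xi\operatorname{rank}V\le D$, fewer than $J$ indices satisfy this inequality. So at all times, one of the $J$ disjoint bases of $U$ has all its weights equal to $1$. This bounds $\ell(Z_i)$ whenever $\phi_i\in U$. For rational inputs, Cramer's rule shows that the logarithm of the bound is polynomial in the input length. Each index is therefore halved only polynomially often.

At termination, each $i$ with $\phi_i\in U$ has $\omega_i\ell(Z_i)\le2\kappa$, and either $\omega_i=1$ or $\omega_i\ell(Z_i)>\kappa$. This gives the comparison with $w^2$. At most $D(D+1)J$ pilot vectors lie outside $U$, and for these $w=\omega=0$. Every other pilot sample with $w<1$ has $\omega_i\ell(Z_i)>\kappa$. This gives the count.
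\end{proof}

\subsection{The learned weights}

Let $\MQ=\{w\ip u\phi:u\in\RR^D\}$ be the space of quadratic forms multiplied by $w$. As before, $\norm\cdot_p$ refers to $\nu$ and $|\cdot|_p$ to $\hat\nu$. Write $\Delta(f)=\int f\,d\hat\nu-\int f\,d\nu$.

\begin{lemma}\label{lem:pilot}
With probability $1-\rho$ over the pilot, $\nu(w<1)\le\rho^2m$, and every $q\in\MQ$ satisfies
\[
\sup|q|\le2\sqrt\kappa\norm q_2,\qquad \sum_{i\le n_0}q(Z_i)^2\le4\xi\norm q_2^2,\qquad \Big|\sum_{i\le n_0}q(Z_i)-\xi\int q\,d\nu\Big|\le\eps\norm q_2 .
\]
\end{lemma}

\begin{proof}
Consider the functions $w_V\ip u\phi/\sqrt\kappa$, over all $V\succeq0$ and all $u$ with $u^TVu\le1$. Include also their squares and the indicators $\one[w_V<1]$. All of them take values in $[-1,1]$.

We use two standard facts. First, a family of sets with $p$ real parameters, whose membership is decided by $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$ \cite{GJ95}. By Gaussian elimination, the level sets of our functions thus have VC dimension $v=\mathrm{poly}(d)$. Second, the relative deviation inequalities \cite[Theorem 5.1]{BBL05} imply that with probability $1-\rho$, every set $A$ in such a family contains a number of pilot samples within $\sqrt{\Gamma n_0P(A)}+\Gamma$ of $n_0P(A)$. Here $\Gamma=C(v\log(en)+\log(1/\rho))$.

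Integrate this bound over the levels $t\in[1/n,1]$, using $P(|f|>t)\le\EE f^2/t^2$. The levels below $1/n$ contribute at most $2$. So every function $f$ in the class satisfies
\begin{equation}\label{eq:vc}
\Big|\sum_{i\le n_0}f(Z_i)-n_0\EE f\Big|\le K^{O(1)}\big(\sqrt{n_0\EE f^2}+1\big).
\end{equation}

Now let $V$ be the matrix computed by the algorithm, and let $q=w\ip u\phi$. If $u^TVu=0$, then $q$ vanishes identically. Otherwise, normalize so that $u^TVu=1$. Then $\sup|q|\le\sqrt\kappa$, and $\sum_{i\le n_0}q(Z_i)^2\in[\xi/2,\xi]$ by Lemma~\ref{lem:halve}. Apply \eqref{eq:vc} to $f=q^2/\kappa$, for which $f^2\le f$. Its pilot sum is at least $\kappa^{-1/2}/2$, so $n_0\EE f$ is within a factor of two of that sum. Hence $\norm q_2^2\in[1/4,2]$, which gives the first two inequalities. The third follows from \eqref{eq:vc} with $f=q/\sqrt\kappa$. Finally, \eqref{eq:vc} with $f=\one[w<1]$ gives $\nu(w<1)\le K^{O(1)}/(\kappa\xi)\le\rho^2m$.
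\end{proof}

Condition on such a pilot. The other samples are still i.i.d. Apply Chebyshev's inequality to their sums of $q_j$ and $q_jq_l$, where $(q_j)$ is an orthonormal basis of $\MQ$. The variances are at most $1$ and $4\kappa$ respectively. Adding the contribution of the pilot, we get that with probability $1-C\rho$,
\begin{equation}\label{eq:dev}
|\Delta(q)|\le R\norm q_2\quad\text{and}\quad|\Delta(q^2)|\le\eps\norm q_2^2\qquad\text{for all }q\in\MQ,
\end{equation}
where $R=1+\sqrt{D/\rho}$. By Markov's inequality and Lemma~\ref{lem:halve}, with probability $1-C\rho$ at most $\rho m$ samples have $w<1$. We work on these events from now on.

Let $\delta\in\MQ$ represent the functional $\Delta$, so that $\Delta(q)=\int\delta q\,d\nu$ for all $q\in\MQ$. Then $\norm\delta_2\le R$ and $\sup|\delta|\le\eps$. The entries of $wZZ^T$ lie in $\MQ$, so
\begin{equation}\label{eq:gram}
\int wZZ^T\,d\hat\nu=\int(1+\delta)wZZ^T\,d\nu .
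\end{equation}
The sample regression with weights $w$ is therefore exactly the population regression with weights $(1+\delta)w$.

\subsection{Completing the proof}

By Lemma~\ref{lem:pilot}, a linear relation among the coordinates of $\sqrt w\,Z$ that holds $\nu$-almost everywhere holds identically. Since $w$ is an $\eta$-trimming of an $\eta$-null distribution, the treatment is not a combination of the controls. We discard redundant controls as before. If $r=0$, then the sample fit is exact with $\hat\beta_1=\beta_1(w)\le0$, and we are done. So assume $r\ne0$.

For a linear form $f$ in $\sqrt w\,Z$ we have $f^2\in\MQ$. Hence
\[
\norm f_\infty^2\le2\sqrt\kappa\norm f_4^2\le2\sqrt\kappa\norm f_\infty\norm f_2 .
\]
So $w$ is $4\kappa$-flat for $\nu$, and by \eqref{eq:dev} it is $8\kappa$-flat for $\hat\nu$. Lemma~\ref{lem:tilt} applies to both measures. In particular, the weights $\hat w$ computed in Step 3 have cost at most $\rho m+sk\le k$.

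Mark the quantities of $w$ under $\hat\nu$ with hats. By \eqref{eq:gram}, $\hat a$ and $\hat r$ are the functions $a^\circ$ and $r^\circ$ of Lemma~\ref{lem:perturb}. By \eqref{eq:dev}, the $L^4$ bounds of that lemma transfer to $\hat\nu$. Put $L=\sum_{i>n_0}a(Z_i)r(Z_i)$. Then $\int\delta ar\,d\nu=\Delta(ar)$ is within $\eps\sigma$ of $L$, by Lemma~\ref{lem:pilot}. It follows that each of
\[
|\hat\beta_1(w)-\beta_1(w)-L|,\qquad|\hat a\hat r-ar|_2,\qquad|\hat\sigma-\sigma|,\qquad|\hat\sigma_*-\sigma_*|
\]
is at most $\eps\sigma_*$. Since $\sigma_*/\bar\sigma\le16T/\gamma\le K^{O(1)}$, we also get $|\hat g-g|_2\le\eps\theta$.

We now compare the two shifts in \eqref{eq:shift}. The function $\psi_+$ satisfies $0\le\psi_+(x)\le2x^2$ and $|\psi_+(x)-\psi_+(x')|\le2|x-x'|(|x|+|x'|)$. Hence $\int\psi_+(\hat g)\,d\hat\nu$ is within $\eps\theta^2$ of $\int\psi_+(g)\,d\hat\nu$. In $\Delta(\psi_+(g))$, the pilot contributes $O(\xi\theta^2)$, and the rest is centered with variance at most $C\kappa\theta^4$. So $|\Delta(\psi_+(g))|\le\eps\theta^2$, except with probability $\rho$.

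Let $w^+$ denote the tilt of $w$ under $\nu$. Applying \eqref{eq:shift} to both measures, and Lemma~\ref{lem:perturb} to $\hat\nu$, we obtain
\[
\hat\beta_1(\hat w)\le\beta_1(w^+)+L+\eps\sigma_*,\qquad|\se(\hat w)-\sigma|+|\se_*(\hat w)-\sigma_*|\le\eps\sigma_* .
\]
Given the pilot, $L$ is a sum of independent centered terms with total variance $(1-\xi)\sigma^2$. Theorem~\ref{thm:clt} provides a standard Gaussian $N$ with $\EE|L-\sigma N|\le\eps\sigma_*$. Thus \eqref{eq:close} holds with conditional probability $1-C\rho$. We apply Lemma~\ref{lem:close} and average over the pilot. \qed

\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

Recall that on $A_k$, every $k$-deletion has an identified and positive coefficient. We may assume $k<n$, since otherwise $A_k$ is empty.

\paragraph{Part (a).} Follow Appendix~\ref{app:alg} with $\gamma=\eta$. Since $\eta n\ge k/K$, its hypothesis on $m$ holds once the exponent $C$ is increased by one. With probability $1-C\rho$, the weights $w(Z_i)$ from Step 2 form a $k$-deletion and \eqref{eq:gram} holds with $\sup|\delta|\le\eta/4$. The function $(1+\delta)w/(1+\eta/4)$ takes values in $[0,1]$ and has cost at most $\rho^2m+\eta n/2\le\eta n$. It is therefore an $\eta$-trimming. By \eqref{eq:gram}, it has the same minimizers as the $k$-deletion. They satisfy $\beta_1\le0$, so $A_k$ fails.

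\paragraph{Part (b).} Let $\zeta=(d\log(2d)/(\lambda^2m))^{1/5}$. We may assume $\zeta\le1$. On the stated event, every $k$-deletion has $\hat\beta_1>0\ge-\zeta\se+\zeta\lambda\se_*$. So the $(k,-\zeta,\zeta\lambda)$-audit is passed. By Theorem~\ref{thm:main}, this has probability at most $\bPhi(2\sqrt{k\eta}-\zeta)+C\zeta\le\bPhi(2\sqrt{k\eta})+C\zeta$.

\paragraph{Part (c).} Condition on the magnitudes $|\xi_i|$, and write $\xi_i=s_i|\xi_i|$ with $s$ uniform on $\{\pm1\}^n$. Let $\mathcal A$ be the set of sign vectors for which $A_k$ holds. Take $s\in\mathcal A$ and a set $S$ of at least $n-k$ samples. The regression on $S$ has
\[
0<\hat\beta_1-\beta_1=\sum_{i\in S}a_is_i|\xi_i|,
\]
where $a$ depends only on $S$ and the design. So no two elements of $\mathcal A$ can be opposite on all of $S$. Hence $\mathcal A$ has Hamming diameter at most $n-k-1\le2j$, where $j=\lfloor(n-k)/2\rfloor$.

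Kleitman's theorem \cite{Kle66} states that a subset of $\{\pm1\}^n$ with diameter at most $2j<n$ has at most $\sum_{i\le j}\binom ni$ elements. This is the number of sign vectors whose sum is at least $k$. \qed

\end{document}
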